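\documentclass[12pt]{article}
\usepackage{amsmath, amssymb, amsthm, a4wide}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\allowdisplaybreaks[4]

\def\br{\mathbb{R}}
\def\bn{\mathbb{N}}
\def\bs{\mathbb{S}}
\def\cp{\mathcal{P}}
\def\cm{\mathcal{M}}
\def\ce{\mathcal{E}}
\def\cf{\mathcal{F}}
\def\cg{\mathcal{G}}
\def\cb{\mathcal{B}}
\def\cn{\mathcal{N}}
\def\be{\hat{\mathbb{E}}}
\def\pe{\mathbb{E}^{\cp}}
\def\sg{\mathsf{S}}
\def\vp{\varphi}
\def\ve{\varepsilon}
\def\tY{\tilde{Y}}
\def\lu{\underline{\mu}}
\def\ou{\overline{\mu}}
\def\ls{\underline{\sigma}}
\def\os{\overline{\sigma}}
\def\tr{\operatorname{tr}}
\def\dist{\operatorname{dist}}
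\def\lt{\left}
\def\rt{\right}

\begin{document}

\title{Minimax central limit theorem with mean-uncertainty under sublinear expectation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.}
We study independent and identically distributed random vectors with uncertain mean and covariance under a sublinear expectation, assuming only uniformly integrable second moments. Each observation is centered by a forecast which is computed from the earlier observations and lies in the set of possible means. We prove that, for every Lipschitz functional of the normalized partial sum process, the smallest upper expectation attainable by such forecasts converges. For a function of the terminal sum, the limit is given by the maximal viscosity solution of $\partial_tu=G(Du,D^2u)$, where $G(p,\cdot)$ involves only the covariances of the laws whose mean is extreme in the direction $p$. This equation may have several solutions, and even a smooth solution may fail to be the limit. We determine all operators $G$ that occur. Besides the $G$-heat equation, they give the mean curvature flow and the normalized $q$-Laplace evolutions. As applications, we treat the two-armed bandit with unequal means and find the exact asymptotics of the distance from the sample mean to the set of means.

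\section{Introduction}

A central limit theorem (CLT) begins with a centering. In classical probability one subtracts a constant, the common mean of the summands. For a sequence $\{X_i\}_{i\in\bn}$ which is independent and identically distributed (i.i.d.) on a sublinear expectation space $(\Omega,\mathcal{H},\be)$ there is in general no such constant. The conditional mean of $X_i$ can be any point of a compact convex set $\Theta$, and it can move at every step in response to the past.

When $\Theta=\{0\}$ the difficulty disappears. If
\begin{equation}\label{uc}
\lim_{a\to\infty}\be[(|X_1|^2-a)^+]=0,
\end{equation}
then Peng's CLT \cite{P08,P19} states that
$$\lim_{n\to\infty}\be\lt[f\lt(\frac{1}{\sqrt n}\sum_{i=1}^nX_i\rt)\rt]=\mathbb{E}_G[f(\xi)]$$
for Lipschitz $f$, where $\xi$ is $G$-normally distributed. The right side is $u(1,0)$, where $u$ solves the $G$-heat equation $\partial_tu=G(D^2u)$ with initial value $f$. This case is well understood. Functional versions are due to Dolinsky et al.\ \cite{DNS} and Zhang \cite{Z}, and rates of convergence to Krylov \cite{Kr} and Song \cite{S20,S26}.

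Less is known under mean-uncertainty. In dimension one, Li \cite{Li} and Guo and Li \cite{GL} proved a functional CLT in which $X_i$ is centered, under each admissible measure $P$, by $E_P[X_i|\cf_{i-1}]$. The limit is a $G$-Brownian motion whose parameters are the upper and lower variances of Walley \cite{W}. This centering depends on the unknown $P$, so the centered sum cannot be computed from the data. Observable centerings, chosen in dependence on the test function, appear in two other one-dimensional results. Chen and Epstein \cite{CE} assume that the conditional variance is certain and use such a centering for a class of symmetric test functions. Fang et al.\ \cite[Theorem 3.2]{FPSS}, under third moment and non-degeneracy assumptions, subtract the upper or the lower mean according to the sign of the derivative of a solution of the heat equation. They also divide each term by a predictable factor, designed to make the limit standard normal. In their law of large numbers they use, in any dimension, the mean that is extreme in the direction of a gradient.

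What, then, is the CLT for sums that are centered as well as the data allow? Let $\mu_i\in\Theta$ be a function of $X_1,\dots,X_{i-1}$. Assuming only (\ref{uc}), we prove in every dimension that
\begin{equation}\label{intro}
\lim_{n\to\infty}\ \min_{\mu_1,\dots,\mu_n}\be\lt[f\lt(\frac1{\sqrt n}\sum_{i=1}^n(X_i-\mu_i)\rt)\rt]=u(1,0)
\end{equation}
for every Lipschitz $f$. Here $u$ is the \emph{maximal} viscosity solution of $\partial_tu=G(Du,D^2u)$ with initial value $f$, and $G(p,A)$ is the maximum of $\frac12\tr(CA)$ over the covariances $C$ of those possible laws of $X_1$ which maximize the mean of $p\cdot X_1$. The limit exists more generally for every Lipschitz functional of the partial sum process (Theorems \ref{fclt} and \ref{fcltsub}). Without mean-uncertainty, (\ref{intro}) is Peng's CLT. The minimizing forecast depends on $n$ and $f$. Under a mild overlap condition on the possible laws, no forecast chosen independently of $f$ gives a $G$-normal limit (Example \ref{nogo}).

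The class of limits is much larger than the class of $G$-normal distributions. Every upper semicontinuous $G$ which is homogeneous of degree zero in $p$, and sublinear and monotone in $A$, occurs. For continuous $G$, the limit is $G$-normal only if $G$ does not depend on $p$ (Theorem \ref{class}). In particular, the level set flow by mean curvature is the central limit of an i.i.d.\ sequence.

Game approximations of particular equations of this kind are known; see Kohn and Serfaty \cite{KS} and Manfredi et al.\ \cite{MPR}. The usual proof of convergence rests on uniqueness for the limit equation, which is false in our generality. It already fails for two possible laws in the plane (Example \ref{nonunique}). We instead give the drift a variable weight $\lambda$, so that $\lambda=0$ corresponds to the statistic of \cite{GL} and $\lambda=\sqrt n$ to the observable one. Mixed normalizations with a fixed weight appear in \cite{CE,P08}, and approximations of a singular operator by operators with large drift appear in Atar and Budhiraja \cite{AB}. Our proof has two main steps. A forecaster who imitates the means with a delay shows that the value is almost decreasing in $\lambda$. A coupling then shows that the value converges as $n\to\infty$, uniformly in $\lambda\leq\sqrt n$. Partial differential equations are needed only to identify the limit. We do not obtain a rate of convergence.

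Section 2 sets up the model on the canonical space, and Section 3 proves the functional CLT there and describes its limits. Section 4 transfers the result to sublinear expectation spaces. Section 5 contains applications and examples. The two martingale estimates used in Section 3 are proved in the Appendix.

\section{Fundamental model on canonical space}

\subsection{Independent sequence and predictable centering}

Let $\cp_0$ be a non-empty weakly compact set of probability measures on $\br^d$, not necessarily convex. We assume throughout that
\begin{equation}\label{ui}
\lim_{a\to\infty}\sup_{\nu\in\cp_0}\int(|y|^2-a)^+\nu(dy)=0.
\end{equation}
The mean $m_\nu$ and the covariance matrix $C_\nu$ are then continuous functions of $\nu\in\cp_0$. Put
$$\Theta=\operatorname{conv}\{m_\nu:\nu\in\cp_0\},\qquad h(p)=\max_{\theta\in\Theta}p\cdot\theta,$$
$$\Lambda=\max_{\nu\in\cp_0}\tr C_\nu,\qquad\rho=\operatorname{diam}(\Theta\cup\{0\}).$$

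Let $\{X_i\}_{i\in\bn}$ be the canonical sequence on $(\br^d)^\bn$, with natural filtration $\{\cf_i\}$. Following \cite{GL}, we let $\cp$ be the set of laws generated by Borel kernels $\kappa_i(x_1,\dots,x_{i-1},\cdot)\in\cp_0$, $i\geq1$, and we write $\pe=\sup_{P\in\cp}E_P$.

Let $\Omega_0$ be the space of continuous paths $\omega:[0,1]\to\br^d$ with $\omega_0=0$, with the supremum norm. For $z=(z_1,\dots,z_n)$ and $z_0=0$, let $\hat z\in\Omega_0$ be the piecewise linear path with value $z_i$ at time $i/n$. We write $C_{Lip}$ for the Lipschitz functions and $C_{b.Lip}$ for the bounded ones.

\begin{definition}
A \emph{predictable centering} is a sequence $\mu=(\mu_1,\dots,\mu_n)$ in which $\mu_i$ is a $\Theta$-valued Borel function of $(X_1,\dots,X_{i-1})$. The set of these is denoted by $\cm_n$. For $\vp\in C_{Lip}(\Omega_0)$, we put
$$S^\mu_i=\frac1{\sqrt n}\sum_{j=1}^i(X_j-\mu_j),\qquad V_n[\vp]=\inf_{\mu\in\cm_n}\pe[\vp(\hat S^\mu)].$$
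\end{definition}

For $n=d=1$ and the functional $|\omega_1|^2$, the same expression is the definition of the upper variance in \cite{GL,W}.

\subsection{Upper variance in a direction}

Let $\bs^d$ be the space of symmetric $d\times d$ matrices, with the operator norm $\|\cdot\|$. For $A\in\bs^d$ and $\lambda\geq0$, define
\begin{align}
G(p,A)&=\tfrac12\max\{\tr(C_\nu A):\nu\in\cp_0,\ p\cdot m_\nu=h(p)\},&&p\neq0,\label{G}\\
G_\lambda(p,A)&=\max_{\nu\in\cp_0}\lt\{\tfrac12\tr(C_\nu A)-\lambda(h(p)-p\cdot m_\nu)\rt\},&&p\in\br^d.\notag
\end{align}
Let $G^*$ and $G_*$ be the upper and lower semicontinuous envelopes of $G$ on $\br^d\times\bs^d$.

\begin{proposition}\label{propG}
The function $G_\lambda$ is continuous, non-decreasing in $A$ and non-increasing in $\lambda$, and
\begin{equation}\label{Gb}
G_*\leq G^*\leq G_\lambda,\qquad|G_\lambda(p,A)|\leq\tfrac12\Lambda\|A\|.
\end{equation}
For $p\neq0$ we have $\inf_\lambda G_\lambda(p,A)=G(p,A)=G^*(p,A)$.
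\end{proposition}

\begin{proof}
Continuity and monotonicity are clear. The penalty $h(p)-p\cdot m_\nu$ is non-negative and vanishes for some $\nu$. This gives the bound on $|G_\lambda|$ and the inequality $G\leq G_\lambda$, hence $G^*\leq G_\lambda$. The penalty of a maximizer $\nu_\lambda$ is at most $\Lambda\|A\|/\lambda$. Every cluster point of $\nu_\lambda$ as $\lambda\to\infty$ is therefore allowed in (\ref{G}), and so $\inf_\lambda G_\lambda\leq G$ for $p\ne0$.
\end{proof}

\subsection{Interpolation between the two centerings}

We need to allow additional randomness. A finite sequence $(Y_i,\nu_i)$ on a probability space with a filtration $\{\cg_i\}$ is called \emph{admissible} if $\nu_i$ is $\cp_0$-valued and $\cg_{i-1}$-measurable, and $Y_i$ is $\cg_i$-measurable with conditional law $\nu_i$ given $\cg_{i-1}$. We write
$$m_i=m_{\nu_i},\qquad C_i=C_{\nu_i},\qquad\tY_i=Y_i-m_i.$$

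Let $K$ be either $\Theta$ or $\{0\}$; the second choice is needed only in Section \ref{seclln}. A \emph{play} with parameters $(n,\lambda)$ is an admissible sequence together with $\cg_{i-1}$-measurable $K$-valued variables $\mu_i$. Its position after $i$ steps is
$$Z_i=\frac1{\sqrt n}\sum_{j=1}^i\tY_j+\frac\lambda n\sum_{j=1}^i(m_j-\mu_j).$$
The corresponding one-step operator $T=T_{n,\lambda}$ on $C_{Lip}(\br^d)$ is
\begin{equation}\label{T}
Tf(x)=\min_{\mu\in K}\max_{\nu\in\cp_0}\int f\lt(x+\frac{y-m_\nu}{\sqrt n}+\frac\lambda n(m_\nu-\mu)\rt)\nu(dy).
\end{equation}
For $\vp\in C_{Lip}(\Omega_0)$, set $f_n(z)=\vp(\hat z)$ and
$$f_{i-1}(z_1,\dots,z_{i-1})=T[f_i(z_1,\dots,z_{i-1},\cdot)](z_{i-1}),\qquad V_n^\lambda[\vp]=f_0.$$
Each $f_i$ is Lipschitz for the norm $\max_j|z_j|$, with constant at most that of $\vp$. The integrals in this recursion are continuous in $(z,\mu,\nu)$, and $K$ and $\cp_0$ are compact. Hence there are Borel minimizers $\mu_i^*(z_1,\dots,z_{i-1})$ and Borel maximizers $\nu_i^*(z_1,\dots,z_{i-1},\mu)$; see \cite[Proposition 7.33]{BSh}. A play follows the \emph{minimizing rule} if $\mu_i=\mu_i^*(Z_1,\dots,Z_{i-1})$, and the \emph{maximizing rule} if $\nu_i=\nu_i^*(Z_1,\dots,Z_{i-1},\mu_i)$.

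\begin{proposition}\label{ver}
We have $E[\vp(\hat Z)]\leq V_n^\lambda[\vp]$ for every play following the minimizing rule, and $E[\vp(\hat Z)]\geq V_n^\lambda[\vp]$ for every play following the maximizing rule. If $K=\Theta$, then $V_n^{\sqrt n}=V_n$, and the infimum defining $V_n$ is attained. If $K=\{0\}$, then $V_n^{\sqrt n}[\vp]=\pe[\vp(\hat S^0)]$, where $S_i^0=n^{-1/2}\sum_{j\leq i}X_j$.
\end{proposition}

\begin{proof}
The process $f_i(Z_1,\dots,Z_i)$ is a supermartingale in the first case and a submartingale in the second. For $\lambda=\sqrt n$ the means cancel, and $Z_i=n^{-1/2}\sum_{j\leq i}(Y_j-\mu_j)$. The minimizing rule is then a function of the past observations alone. Against any centering which is a function of the past observations, the maximizing rule defines kernels, and so an element of $\cp$. This proves the remaining assertions.
\end{proof}

In the same way, $V_n^0[\vp]$ is the supremum over $P\in\cp$ of the expected value of $\vp$ for the sums centered by $E_P[X_i|\cf_{i-1}]$. This is the quantity studied in \cite{GL}. The next proposition compares different values of $\lambda$.

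\begin{proposition}\label{mono}
Let $K=\Theta$ and let $\vp$ be $1$-Lipschitz.
\begin{itemize}
\item[(i)] If $0\leq\lambda<\lambda'$, then $V_n^{\lambda'}[\vp]\leq V_n^\lambda[\vp]+\lambda'\rho/n$.
\item[(ii)] If $\lambda\leq\sqrt n$, then $V_n^\lambda[\vp]\geq\vp(0)-2\sqrt{\Lambda+\rho^2}$.
\end{itemize}
\end{proposition}

\begin{proof}
(i) We build two plays on the same admissible sequence. The first, with parameter $\lambda$, takes $\mu_i$ from its minimizing rule. The second, with parameter $\lambda'$, determines $\nu_i$ by its maximizing rule. It uses an arbitrary $\mu_1'\in\Theta$ and
$$\mu'_{i+1}=\frac\lambda{\lambda'}\mu_i+\lt(1-\frac\lambda{\lambda'}\rt)m_i\in\Theta.$$
Then $\lambda'(m_i-\mu'_{i+1})=\lambda(m_i-\mu_i)$. The difference of the positions telescopes:
$$Z_i'-Z_i=\frac{\lambda'}n\sum_{j=1}^i(\mu'_{j+1}-\mu_j')=\frac{\lambda'}n(\mu'_{i+1}-\mu_1').$$
Now apply Proposition \ref{ver} to both plays.

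(ii) Let $\mu_i$ follow the minimizing rule. By Carath\'eodory's theorem and Borel selection, we can draw $\nu_i$ from a finitely supported distribution on $\cp_0$ under which $m_i$ has mean $\mu_i$. Then $Z$ is a martingale in its own filtration, and $E|Z_n|^2\leq\Lambda+\rho^2$. Doob's inequality and Proposition \ref{ver} give the bound.
\end{proof}

\section{Functional central limit theorem on the canonical space}

\subsection{Representation of the limit}

For $f\in C_{Lip}(\br^d)$, consider
\begin{equation}\label{pde}
\partial_tu=F(Du,D^2u)\quad\text{in }(0,\infty)\times\br^d,\qquad u(0,\cdot)=f.
\end{equation}
A subsolution is an upper semicontinuous $v$ on $[0,\infty)\times\br^d$ such that $v(0,\cdot)\leq f$ and, for every smooth $\psi$, we have $\partial_t\psi\leq F^*(D\psi,D^2\psi)$ at each local maximum of $v-\psi$ with $t>0$. Supersolutions are defined symmetrically with $F_*$, and a solution is a function which is both. All of them are required to grow at most linearly in $x$, locally uniformly in $t$.

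We use the comparison principle of Giga et al.\ \cite[Theorem 2.1]{GGIS} in the following form.

\medskip
\noindent\textbf{(CP)} \emph{Suppose that $F$ is continuous on $(\br^d\setminus\{0\})\times\bs^d$, bounded on bounded sets and non-decreasing in $A$, and that $F^*(0,0)=F_*(0,0)$. Then every subsolution of (\ref{pde}) lies below every supersolution.}
\medskip

This applies to $G_\lambda$ and to $G_\lambda+\lambda h$. It applies to $G$ if $G$ is continuous for $p\neq0$.

\begin{proposition}\label{fixed}
Fix $\lambda\geq0$. Let $F=G_\lambda$ if $K=\Theta$, and $F=G_\lambda+\lambda h$ if $K=\{0\}$. Let $g_n$ be $\ell$-Lipschitz functions converging pointwise to $f$. Then $T_{n,\lambda}^{[nt]}g_n(x)$ converges, locally uniformly in $(t,x)$, to the unique solution of (\ref{pde}).
\end{proposition}

\begin{proof}
This is the argument of Barles and Souganidis \cite{BS}. The operator $T$ is monotone and commutes with translations and with the addition of constants. Hence it preserves $\ell$-Lipschitz functions. For such a function $g$, a play of $j$ steps following both rules gives
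$$|T^jg-g|\leq\ell\lt(\sqrt{\Lambda j/n}+\lambda\rho j/n\rt).$$
So every subsequence of $T^{[nt]}g_n(x)$ has a further subsequence which converges locally uniformly to a continuous function with initial value $f$.

If $\psi$ has bounded derivatives of orders one to three, Taylor's formula gives
$$n(T\psi-\psi)\to F(D\psi,D^2\psi)\quad\text{uniformly}.$$
Indeed, the increment $z$ in (\ref{T}) has mean $\lambda(m_\nu-\mu)/n$ and covariance $C_\nu/n$. The remainder is $O(|z|^2\wedge|z|^3)$, and its expectation is $o(1/n)$ uniformly in $(\mu,\nu)$ by (\ref{ui}).

A test function can be modified away from the contact point so that it has bounded derivatives and its modulus grows faster than $\ell|x|$. The extrema in the argument of \cite{BS} can thus be taken to be global, and monotonicity and consistency show that every subsequential limit is a solution. By (CP) there is only one solution.
\end{proof}

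Let $\sg_t^\lambda f(x)$ be the solution of (\ref{pde}) with $F=G_\lambda$, and define
$$\sg_tf=\inf_{\lambda\geq0}\sg_t^\lambda f.$$

\begin{proposition}\label{max}
For $f\in C_{Lip}(\br^d)$, the function $u(t,x)=\sg_tf(x)$ is a continuous solution of
\begin{equation}\label{main}
\partial_tu=G(Du,D^2u),\qquad u(0,\cdot)=f,
\end{equation}
and it lies above every subsolution. If $G$ is continuous for $p\neq0$, as is always the case for $d=1$, then $u$ is the only solution.
\end{proposition}

\begin{proof}
Let $f$ be $\ell$-Lipschitz and write $u^\lambda(t,x)=\sg^\lambda_tf(x)$. By (CP), $u^\lambda$ is non-increasing in $\lambda$ and $\ell$-Lipschitz in $x$. By (\ref{Gb}), for each $a>0$ the functions
\begin{equation}\label{barrier}
f(x_0)\pm\ell\lt(\sqrt{a^2+|x-x_0|^2}+\frac{\Lambda t}{2a}\rt)
\end{equation}
are a supersolution and a subsolution, for every $\lambda$. Optimizing in $a$, and restarting the equation at positive times, we get
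\begin{equation}\label{equi}
|u^\lambda(t,x)-u^\lambda(s,y)|\leq\ell\lt(|x-y|+\sqrt{2\Lambda|t-s|}\rt).
\end{equation}
Hence $u$ is finite, and $u^\lambda\downarrow u$ locally uniformly.

Since $G^*\leq G_\lambda$, each subsolution of (\ref{main}) is a subsolution for $G_\lambda$. It therefore lies below $u^\lambda$, and so below $u$. Since $G_*\leq G_\lambda$, each $u^\lambda$ is a supersolution of (\ref{main}), and by stability so is $u$.

For $\lambda'\geq\lambda$, the function $u^{\lambda'}$ is a subsolution for $G_\lambda$. By stability, $u$ is a subsolution for every $G_\lambda$. By Proposition \ref{propG}, the subsolution inequality for (\ref{main}) thus holds whenever the test function has non-zero gradient, or has zero gradient and zero Hessian.

The general case follows by a device of Barles and Georgelin \cite{BG}. Let $u-\psi$ have a strict local maximum at $(t_0,x_0)$, with $t_0>0$. The functions
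$$u(t,x)-\psi(t,y)-j|x-y|^4$$
have local maxima at points $(t_j,x_j,y_j)\to(t_0,x_0,x_0)$, and $D\psi(t_j,y_j)=4j|x_j-y_j|^2(x_j-y_j)$. If $x_j\neq y_j$, we test $u$ at $(t_j,x_j)$ with $\psi(t,x-x_j+y_j)$, whose gradient is non-zero. If $x_j=y_j$, we test with $\psi(t,y_j)+j|x-y_j|^4$ and obtain $\partial_t\psi(t_j,y_j)\leq0$, while maximality in $y$ gives $D^2\psi(t_j,y_j)\geq0$. In both cases
$$\partial_t\psi\leq G^*(D\psi,D^2\psi)\quad\text{at }(t_j,y_j).$$
Letting $j\to\infty$, we see that $u$ is a subsolution. The last assertion is (CP).
\end{proof}

\subsection{Functional central limit theorem with predictable centering}

Proposition \ref{fixed} concerns a fixed $\lambda$, whereas we need $\lambda=\sqrt n$. We close this gap with two estimates, which are proved in the Appendix. We write $\|\cdot\|_2$ for the $L^2$ norm.

\begin{proposition}\label{modulus}
There is a function $w$, depending only on $\cp_0$ and with $w(0+)=0$, such that for every play and $1/n\leq\delta\leq1$,
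$$E\lt[\sup_{|t-s|\leq\delta}|\hat Z_t-\hat Z_s|\rt]\leq w(\delta)+\lambda\rho\delta.$$
\end{proposition}

\begin{proposition}\label{coupling}
For every $\ve>0$ there are positive integers $J$ and $r_0$ with the following property. Let $r,r'\geq r_0$, $k=Jr$ and $k'=Jr'$, and let $\kappa_1,\dots,\kappa_k$ be Borel kernels with values in $\cp_0$. Then one can construct on one probability space
\begin{itemize}
\item[(a)] a sequence $(Y_i)_{i\leq k}$ whose law is generated by these kernels, so that it is admissible in its own filtration with $\nu_i=\kappa_i(Y_1,\dots,Y_{i-1},\cdot)$, and
\item[(b)] a sequence $(Y_i',\nu_i')_{i\leq k'}$ which is admissible in another filtration,
\end{itemize}
such that, with $\beta=\frac1k\sum_{i\leq k}m_i-\frac1{k'}\sum_{i\leq k'}m_i'$,
\begin{equation}\label{cpl}
\lt\|\frac1{\sqrt k}\sum_{i=1}^k\tY_i-\frac1{\sqrt{k'}}\sum_{i=1}^{k'}\tY_i'\rt\|_2\leq\ve,\qquad E[\beta]=0,\qquad|\beta|\leq\frac\ve{\sqrt{k'}}.
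\end{equation}
If the kernels depend measurably on a parameter, so does the construction.
\end{proposition}

Note that the average means are matched without bias, and more finely than the central limit scale. This is what allows a drift of order $\sqrt n$.

\begin{proposition}\label{unif}
Let $K=\Theta$ or $K=\{0\}$. For $\lambda\geq0$ and $\vp\in C_{Lip}(\Omega_0)$, the limit $\ce^\lambda[\vp]=\lim_nV_n^\lambda[\vp]$ exists. Moreover,
$$\lim_{n\to\infty}\sup\lt\{|V_n^\lambda[\vp]-\ce^\lambda[\vp]|:\ 0\leq\lambda\leq\sqrt n,\ \vp\text{ is $1$-Lipschitz}\rt\}=0.$$
\end{proposition}

\begin{proof}
Let $\vp$ be $1$-Lipschitz. Fix $\ve>0$ and take $J,r_0$ from Proposition \ref{coupling}. Suppose first that one of $n,n'$ divides the other, that $n_0=n\wedge n'\geq Jr_0$, and that $\lambda\leq\sqrt{n_0}$. Put
$$r=\frac{r_0n}{n_0},\qquad r'=\frac{r_0n'}{n_0},\qquad k=Jr,\qquad k'=Jr',\qquad\delta=\frac{Jr_0}{n_0}=\frac kn=\frac{k'}{n'}.$$

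We construct a play $Z$ with parameters $(n,\lambda)$ which follows its maximizing rule, and a play $Z'$ with parameters $(n',\lambda)$ which follows its minimizing rule. They are built together in $\lceil1/\delta\rceil\leq2/\delta$ blocks, of $k$ and $k'$ steps respectively. Beyond time $1$ the rules are extended by constants. Let $\cb_j$ be the $\sigma$-algebra generated by everything drawn in the first $j$ blocks. Let $\theta_j\in K$ be the average of the centerings $\mu_i'$ over block $j$, and let $\theta_0\in K$ be arbitrary.

In block $j$, the play $Z$ uses the constant centering $\theta_{j-1}$. Given $\cb_{j-1}$, its maximizing rule then defines $k$ kernels. We apply Proposition \ref{coupling} to them, conditionally on $\cb_{j-1}$. The two sequences so obtained are the next blocks of the two plays, and the $\mu_i'$ are computed along the second sequence by the minimizing rule. Within the block, each play uses $\cb_{j-1}$ joined with its filtration from Proposition \ref{coupling}. All these $\sigma$-algebras are contained in $\cb_j$, so both constructions are plays.

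Let $\beta_j$ be the variable $\beta$ of block $j$ and, with sums taken over that block, let
$$H_j=\sqrt\delta\lt(\frac1{\sqrt k}\sum\tY_i-\frac1{\sqrt{k'}}\sum\tY_i'\rt)+\lambda\delta\beta_j.$$
The centerings telescope, and we have
$$Z_{jk}-Z'_{jk'}=H_1+\dots+H_j+\lambda\delta(\theta_j-\theta_0).$$
Each of the two sums in $H_j$ is a martingale in its own filtration. Together with (\ref{cpl}) this gives $E[H_j|\cb_{j-1}]=0$. Since $\lambda\delta/\sqrt{k'}\leq\sqrt\delta$, we also have $\|H_j\|_2\leq2\ve\sqrt\delta$. By Doob's inequality, $E[\max_j|H_1+\dots+H_j|]\leq6\ve$. Propositions \ref{ver} and \ref{modulus} now give
$$V_n^\lambda[\vp]-V_{n'}^\lambda[\vp]\leq E\|\hat Z-\hat Z'\|_\infty\leq6\ve+2w(\delta)+3\lambda\rho\delta.$$
As $\lambda\delta\leq Jr_0/\sqrt{n_0}$, the right side is at most $7\ve$ once $n_0$ is at least some $n_1(\ve)$. The roles of $n$ and $n'$ can be exchanged.

For arbitrary $n'\geq n\geq n_1(\ve)$ and $\lambda\leq\sqrt n$, we compare both $n$ and $n'$ with $nn'$. This gives $|V_n^\lambda[\vp]-V_{n'}^\lambda[\vp]|\leq14\ve$, which proves both assertions.
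\end{proof}

From now on $K=\Theta$, unless stated otherwise. We can prove the main result.

\begin{theorem}\label{fclt}
Let $\cp_0$ be weakly compact and satisfy (\ref{ui}). For every $\vp\in C_{Lip}(\Omega_0)$, the number $\ce[\vp]=\inf_{\lambda\geq0}\ce^\lambda[\vp]$ is finite, and
\begin{equation}\label{clt}
\lim_{n\to\infty}\min_{\mu\in\cm_n}\pe[\vp(\hat S^\mu)]=\ce[\vp].
\end{equation}
If $\vp(\omega)=g_k(\omega_{t_1},\dots,\omega_{t_k})$, with $g_k$ Lipschitz and $0=t_0<t_1<\dots<t_k\leq1$, then $\ce[\vp]=g_0$, where $x_0=0$ and
\begin{equation}\label{rec}
g_{j-1}(x_1,\dots,x_{j-1})=\sg_{t_j-t_{j-1}}[g_j(x_1,\dots,x_{j-1},\cdot)](x_{j-1}).
\end{equation}
In particular, for $f\in C_{Lip}(\br^d)$,
\begin{equation}\label{term}
\lim_{n\to\infty}\min_{\mu\in\cm_n}\pe\lt[f\lt(\frac1{\sqrt n}\sum_{i=1}^n(X_i-\mu_i)\rt)\rt]=u(1,0),
\end{equation}
where $u$ is the maximal viscosity solution of (\ref{main}).
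\end{theorem}

\begin{proof}
Letting $n\to\infty$ in Proposition \ref{mono}, we see that $\ce^\lambda[\vp]$ is non-increasing in $\lambda$ and bounded below. By Propositions \ref{ver} and \ref{unif},
$$V_n[\vp]=V_n^{\sqrt n}[\vp]=\ce^{\sqrt n}[\vp]+o(1)\longrightarrow\ce[\vp].$$
This is (\ref{clt}).

Now let $\vp$ depend on $k$ times, and fix $\lambda$. Let $\vp_n$ be obtained from $\vp$ by replacing each $t_j$ with $[nt_j]/n$. Then $E|\vp(\hat Z)-\vp_n(\hat Z)|\to0$, uniformly over all plays. Using the maximizing rule for one functional against the minimizing rule for the other, we get $V_n^\lambda[\vp]-V_n^\lambda[\vp_n]\to0$. The number $V_n^\lambda[\vp_n]$ is computed by (\ref{rec}) with $T^{[nt_j]-[nt_{j-1}]}$ in place of $\sg_{t_j-t_{j-1}}$. Applying Proposition \ref{fixed} $k$ times, we find $\ce^\lambda[\vp]=g_0^\lambda$, where the functions $g_j^\lambda$ are defined by (\ref{rec}) with $\sg^\lambda$ in place of $\sg$. They have a common Lipschitz constant.

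It remains to show that, if $g^\lambda\downarrow g$ with a common Lipschitz constant, then $\sg_t^\lambda g^\lambda\downarrow\sg_tg$. For $\lambda\geq\lambda_0$,
$$\sg_tg\leq\sg_t^\lambda g^\lambda\leq\sg_t^{\lambda_0}g^\lambda.$$
As $\lambda\to\infty$ the right side tends to $\sg_t^{\lambda_0}g$, by (\ref{equi}), stability and (CP). Letting $\lambda_0\to\infty$ proves the claim. By backward induction $g_j^\lambda\downarrow g_j$ for all $j$. Finally, (\ref{term}) follows from Proposition \ref{max}.
\end{proof}

\begin{remark}
By Proposition \ref{modulus}, $\ce^\lambda[\vp]$ is the limit of the values of $\ce^\lambda$ on the functionals obtained by composing $\vp$ with polygonal interpolation on finer and finer grids. Thus the semigroups $\sg^\lambda$ determine $\ce$ on all of $C_{Lip}(\Omega_0)$. For $d=1$ and convex $\cp_0$, the functional $\ce^0$ is the $G$-expectation obtained in \cite{GL}. Since $\ce\leq\ce^0$, a forecast computed from the data and adapted to $\vp$ does asymptotically at least as well as the unknown conditional mean.
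\end{remark}

\subsection{The class of limits}

Write $\mathbb{F}[f]=\sg_1f(0)$, $f\in C_{Lip}(\br^d)$, for the limit distribution in (\ref{term}). By Proposition \ref{max}, it depends on $\cp_0$ only through $G$.

\begin{theorem}\label{class}
(i) A function $G:(\br^d\setminus\{0\})\times\bs^d\to\br$ arises by (\ref{G}) from a weakly compact set satisfying (\ref{ui}) if and only if it is upper semicontinuous, positively homogeneous of degree zero in $p$, and sublinear and non-decreasing in $A$.

(ii) Among the continuous such functions, different $G$ give different limits $\mathbb{F}$. For continuous $G$, the functional $\mathbb{F}$ is sub-additive if and only if $G$ does not depend on $p$. In that case $\mathbb{F}$ is the $G$-normal distribution.
\end{theorem}

\begin{proof}
(i) Necessity follows from (\ref{G}) and Proposition \ref{propG}. Conversely, let
$$Q=\{(e,C)\in\br^d\times\bs^d:\ |e|=1,\ \tfrac12\tr(CA)\leq G(e,A)\text{ for all }A\in\bs^d\}.$$
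By the Hahn--Banach theorem, $G(e,A)=\frac12\max\{\tr(CA):(e,C)\in Q\}$ for each unit vector $e$. Monotonicity gives $C\geq0$ on $Q$. By upper semicontinuity, $Q$ is closed and $\tr C\leq2\max_eG(e,I)<\infty$. So $Q$ is compact. The set of normal laws $\cp_0=\{\cn(e,C):(e,C)\in Q\}$ has $h(p)=|p|$ and gives the operator $G$.

(ii) Fix $p\neq0$ and an $\ell$-Lipschitz function $g$. For $a>0$, let $l_a(x)=a\,p\cdot x$ and $v_a(t,\cdot)=\sg_t(l_a+g)-l_a$. The estimate (\ref{equi}) holds for $v_a$ with the constant $\ell$: one compares translates as before, and adds $l_a$ to the barriers (\ref{barrier}) for $g$. By homogeneity, $v_a$ solves $\partial_tv=G(p+a^{-1}Dv,D^2v)$ with initial value $g$. By stability and (CP), $v_a$ converges as $a\to\infty$ to the solution of $\partial_tv=G(p,D^2v)$. That is,
\begin{equation}\label{tilt}
\lim_{a\to\infty}\mathbb{F}[l_a+g]=\mathbb{E}_{G(p,\cdot)}[g(\xi)].
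\end{equation}
A $G$-normal distribution determines its generator, so $\mathbb{F}$ determines $G$.

We have $\mathbb{F}[\pm l_a]=0$. If $\mathbb{F}$ is sub-additive, it follows that $\mathbb{F}[l_a+g]=\mathbb{F}[g]$, and then $G(p,\cdot)$ does not depend on $p$ by (\ref{tilt}). Conversely, if $G$ does not depend on $p$, then (\ref{main}) is the $G$-heat equation.
\end{proof}

\section{Functional central limit theorem on sublinear expectation space}

\subsection{Basic notions and representation}

Let $(\Omega,\mathcal{H},\be)$ be a sublinear expectation space \cite{P19}. Thus $\mathcal{H}$ is a linear space of functions on $\Omega$ which is stable under Lipschitz maps, and $\be:\mathcal{H}\to\br$ is monotone, constant preserving, sub-additive and positively homogeneous. No regularity of $\be$ is assumed. A sequence $\{X_i\}_{i\in\bn}$ of $d$-dimensional random vectors is i.i.d.\ if, for all $i$ and all bounded Lipschitz $g$,
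$$\be[g(X_1,\dots,X_i)]=\be\lt[\be[g(x,X_1)]\big|_{x=(X_1,\dots,X_{i-1})}\rt].$$

Let $\cp_*^{(n)}$ be the set of laws $P$ on $(\br^d)^n$ such that $E_P[g]\leq\be[g(X_1,\dots,X_n)]$ for all bounded Lipschitz $g$. By Hu and Li \cite[Theorem 10]{HL}, this set is weakly compact, and for such $g$,
\begin{equation}\label{rep}
\be[g(X_1,\dots,X_n)]=\sup_{P\in\cp_*^{(n)}}E_P[g].
\end{equation}
As in \cite{GL}, we use (\ref{rep}) as the definition of the left side for Borel functions $g$ of linear growth. Under (\ref{uc}), truncation shows that this agrees with $\be$ for Lipschitz $g$. The next proposition is the finite-horizon, $d$-dimensional form of the representation theorem in \cite{GL}.

\begin{proposition}\label{repr}
Let $\{X_i\}_{i\in\bn}$ be i.i.d., and construct $\cp$ from $\cp_0=\cp_*^{(1)}$. Then $\cp_*^{(n)}$ is the set of laws of the first $n$ coordinates under the elements of $\cp$.
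\end{proposition}

\begin{proof}
Integrating out one coordinate at a time, we see that each such law belongs to $\cp_*^{(n)}$. Conversely, let $P\in\cp_*^{(n)}$ have conditional laws $\kappa_i$. For $f\in C_{b.Lip}(\br^d)$ and bounded Lipschitz $g\geq0$, independence gives
$$\be\lt[g(X_1,\dots,X_{i-1})\lt(f(X_i)-\be[f(X_1)]\rt)\rt]=0.$$
Hence $\int f\,d\kappa_i\leq\be[f(X_1)]$, $P$-a.s. By the Lindel\"of property of the space of probability measures, countably many of these inequalities define $\cp_0$. So $\kappa_i\in\cp_0$ after a modification on a null set.
\end{proof}

\subsection{Central limit theorem with mean-uncertainty}

\begin{theorem}\label{fcltsub}
Let $\{X_i\}_{i\in\bn}$ be an i.i.d.\ sequence of $d$-dimensional random vectors on $(\Omega,\mathcal{H},\be)$ satisfying (\ref{uc}). Define $\Theta$, $G$ and $\ce$ from $\cp_0=\cp_*^{(1)}$. Then, for every $\vp\in C_{Lip}(\Omega_0)$,
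$$\lim_{n\to\infty}\min_{\mu\in\cm_n}\be[\vp(\hat S^\mu)]=\ce[\vp].$$
In particular, (\ref{intro}) holds for every $f\in C_{Lip}(\br^d)$, with $u$ the maximal viscosity solution of (\ref{main}).
\end{theorem}

\begin{proof}
By monotone convergence, (\ref{uc}) implies (\ref{ui}) for $\cp_0$. By Proposition \ref{repr}, the minimum equals $V_n[\vp]$. So Theorem \ref{fclt} applies.
\end{proof}

In dimension one, let $\ou=\be[X_1]$ and $\lu=-\be[-X_1]$. Let $[\ls_+^2,\os_+^2]$ and $[\ls_-^2,\os_-^2]$ be the ranges of the variance over the laws in $\cp_0$ with mean $\ou$ and with mean $\lu$, respectively. Proposition \ref{max} and Theorem \ref{class} give the following.

\begin{corollary}
Let $d=1$ in Theorem \ref{fcltsub}. Then $u$ is the unique viscosity solution of (\ref{main}) with
$$G(p,\alpha)=\begin{cases}\frac12(\os_+^2\alpha^+-\ls_+^2\alpha^-),&p>0,\\[2pt]\frac12(\os_-^2\alpha^+-\ls_-^2\alpha^-),&p<0.\end{cases}$$
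The limit is $G$-normal if and only if $[\ls_+^2,\os_+^2]=[\ls_-^2,\os_-^2]$.
\end{corollary}

Thus the laws with mean strictly between $\lu$ and $\ou$ do not affect the limit, although they may determine the upper and lower variances of $X_1$.

\section{Applications and examples}

We give two applications, followed by examples which show the range of Theorem \ref{fclt} and explain its form.

\subsection{Application: two-armed bandit with unequal means}

We take the bandit model of \cite[Section 5.1]{GL}. The arms L and R give real rewards with laws $\nu_L$ and $\nu_R$. We assume that the means satisfy $m_L>m_R$ and that the variances $\sigma_L^2,\sigma_R^2$ are finite. A strategy $s$ chooses each arm as a Borel function of the past, and $Y_i^s$ denotes the reward in round $i$. The laws of the reward sequences are exactly the elements of $\cp$ for $\cp_0=\{\nu_L,\nu_R\}$.

An observer who sees the rewards, but does not know the strategy, issues forecasts $\mu_i\in[m_R,m_L]$. By Theorem \ref{fclt}, for every Lipschitz $f$,
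\begin{equation}\label{bandit}
\lim_{n\to\infty}\min_{\mu}\sup_sE\lt[f\lt(\frac1{\sqrt n}\sum_{i=1}^n(Y_i^s-\mu_i)\rt)\rt]=u(1,0),
\end{equation}
where $u$ is the unique solution with initial value $f$ of
$$\partial_tu=\tfrac12\lt(\sigma_L^2I_{\{\partial_xu>0\}}+\sigma_R^2I_{\{\partial_xu<0\}}\rt)\partial^2_{xx}u.$$
The limit does not depend on the size of the gap $m_L-m_R$. For $\sigma_L=\sigma_R$ it is a classical normal expectation.

We compute it for $f(x)=|x|$ and $\sigma_L\geq\sigma_R>0$; the opposite order follows by changing the sign of the rewards. Let $\Phi$ be the standard normal distribution function, and put
$$M(z)=\frac{\Phi'(z)}{\Phi(-z)},\qquad\Psi(z)=\Phi'(z)-z\Phi(-z).$$
As $M$ increases from $0$ to $\infty$, there is a unique $b$ with $\sigma_LM(b/\sigma_L)=\sigma_RM(-b/\sigma_R)$, and $b\leq0$. Define
$$U(y)=\begin{cases}y+\sigma_L\Psi(y/\sigma_L)/\Phi(-b/\sigma_L),&y\geq b,\\[2pt]-y+\sigma_R\Psi(-y/\sigma_R)/\Phi(b/\sigma_R),&y\leq b.\end{cases}$$
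The two branches have the same value at $b$, and both have derivative zero there. Moreover, $U'$ has the sign of $y-b$, the function $U(y)-|y|$ is bounded, and each branch satisfies $U-yU'=\sigma^2U''$ with its own $\sigma$.

Hence $u(t,x)=\sqrt t\,U(x/\sqrt t)$ is $C^1$ for $t>0$, has initial value $|x|$, and is a classical solution off the curve $x=b\sqrt t$. A test function touching $u$ from above on this curve satisfies
$$\partial_t\psi=\partial_tu=\tfrac12\sigma_L^2\,\partial_{xx}^2u(t,x+)\leq\tfrac12\sigma_L^2\,\partial_{xx}^2\psi,$$
and the inequality is reversed for a test function touching from below. So $u$ is the viscosity solution, and the limit in (\ref{bandit}) equals
$$\frac{\sigma_L}{\sqrt{2\pi}\,\Phi(-b/\sigma_L)}.$$

\subsection{Application: the error in the law of large numbers}\label{seclln}

Peng's law of large numbers implies that the sample mean $\bar X_n$ approaches $\Theta$. Upper bounds for the distance were obtained by Fang et al.\ \cite{FPSS}, Song \cite{S19} and Hu et al.\ \cite{HLL}. We find the exact asymptotics. They involve tangent cones, as in Chernoff's theorem \cite{Ch} on likelihood ratios.

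Let $(\xi,\eta)$ be Peng's $G$-distributed pair \cite{P08,P19}, under a sublinear expectation $\tilde{\mathbb{E}}$, with generator
$$\tilde G(p,A)=\max_{\nu\in\cp_0}\lt\{p\cdot m_\nu+\tfrac12\tr(C_\nu A)\rt\}.$$
It is shown there that $\eta$ is maximally distributed on $\Theta$, that $\xi$ has finite moments, and that $\tilde{\mathbb{E}}[g(x+\sqrt t\,\xi+t\lambda\eta)]$ solves $\partial_tv=\tilde G(\lambda Dv,D^2v)$ for Lipschitz $g$. Let $\mathcal{R}$ be the weakly compact set of laws on $\br^d\times\Theta$ representing $(\xi,\eta)$ as in (\ref{rep}). For $\theta\in\Theta$, let $\operatorname{Tan}(\theta)$ be the closure of $\bigcup_{\lambda>0}\lambda(\Theta-\theta)$.

\begin{theorem}
Let $\cp_0$ be weakly compact and satisfy (\ref{ui}). For every non-decreasing Lipschitz function $\chi$ on $[0,\infty)$,
$$\lim_{n\to\infty}\pe\lt[\chi\lt(\sqrt n\dist(\bar X_n,\Theta)\rt)\rt]=\max_{R\in\mathcal{R}}E_R\lt[\chi\lt(\dist(\xi,\operatorname{Tan}(\eta))\rt)\rt].$$
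\end{theorem}

\begin{proof}
Take $K=\{0\}$ and $\vp_\lambda(\omega)=\chi(\dist(\omega_1,\lambda\Theta))$. The Lipschitz constants of the $\vp_\lambda$ are bounded. The upper expectation on the left is $V_n^{\sqrt n}[\vp_{\sqrt n}]$, which equals $\ce^{\sqrt n}[\vp_{\sqrt n}]+o(1)$ by Proposition \ref{unif}. Since $G_\lambda(p,A)+\lambda h(p)=\tilde G(\lambda p,A)$, Proposition \ref{fixed} gives
$$\ce^\lambda[\vp_\lambda]=\max_{R\in\mathcal{R}}E_R\lt[\chi\lt(\dist(\xi,\lambda(\Theta-\eta))\rt)\rt].$$
The set $\Theta-\eta$ is convex and contains $0$. So the distance is at most $|\xi|$, and it decreases to $\dist(\xi,\operatorname{Tan}(\eta))$ as $\lambda\to\infty$. The expectations are continuous in $R$, because second moments are bounded on $\mathcal{R}$. For a decreasing family of continuous functions on a compact set, the maxima converge to the maximum of the limit.
\end{proof}

\subsection{Examples}

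The first example realizes familiar singular equations as central limits.

\begin{example}
For $q\geq1$, let $\cp_0$ consist of the normal laws with mean $e$ and covariance $2(I+(q-2)ee^\top)$, where $e$ runs over the unit sphere of $\br^d$, $d\geq2$. Then $\Theta$ is the unit ball, and (\ref{main}) is the normalized $q$-Laplace evolution
$$\partial_tu=\Delta u+(q-2)\frac{\langle D^2u\,Du,Du\rangle}{|Du|^2}.$$
For $q=1$ this is the level set equation of mean curvature flow \cite{CGG,ES}, and the CLT becomes a zero--one law. Let $O$ be a non-empty bounded open set, and let $f$ be the signed distance to $\partial O$, negative in $O$. Then $\{u(t,\cdot)=0\}$ is the level set flow of $\partial O$, and
$$\lim_{n\to\infty}\inf_{\mu\in\cm_n}\sup_{P\in\cp}P(S_n^\mu\notin O)=\begin{cases}0,&u(1,0)<0,\\1,&u(1,0)>0.\end{cases}$$
\end{example}

Indeed, for $q=1$ and non-decreasing Lipschitz $\chi$, the function $\chi\circ u$ is the solution with initial value $\chi\circ f$ \cite{CGG,ES}. In the first case, let $\chi$ rise from $0$ to $1$ on $[u(1,0),0]$, so that $I_{O^c}\leq\chi\circ f$. In the second case, let it rise from $0$ to $1$ on $[0,u(1,0)]$, so that $\chi\circ f\leq I_{O^c}$. Then apply (\ref{term}) to $\chi\circ f$.

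The next example shows that the word ``maximal'' cannot be dropped, even when a smooth solution exists.

\begin{example}\label{nonunique}
Let $d=2$ and $\cp_0=\{\delta_1\otimes\delta_0,\ \delta_{-1}\otimes\cn(0,1)\}$. Then $G(p,A)$ equals $0$ for $p_1>0$, equals $\frac12A_{22}$ for $p_1<0$, and equals $\frac12A_{22}^+$ for $p_1=0$. Let
$$f(x)=\tfrac1{10}\arctan x_1-\cos x_2.$$
The function $v(t,x)=f(x)$ is a bounded smooth solution of (\ref{main}), and its gradient stays in the open set $\{p_1>0\}$, where $G$ is smooth. However, $-e^{-t/2}\cos x_2-\pi/20$ is a subsolution. Hence the limit in (\ref{term}) is at least
$$-e^{-1/2}-\frac\pi{20}>-1=v(1,0).$$
\end{example}

The last example shows that a single observable centering cannot in general replace the conditional mean in \cite{GL}.

\begin{example}\label{nogo}
Suppose that there are $p\neq0$ and $\nu_0,\nu_1\in\cp_0$ such that $p\cdot m_{\nu_1}<p\cdot m_{\nu_0}=h(p)$ and $\nu_1$ has a square integrable density with respect to $\nu_0$. This holds, for instance, for $\cp_0=\{\cn(\theta,1):|\theta|\leq1\}$. Then there are no centerings $\mu^{(n)}\in\cm_n$ and no $G$-normal vector $\xi$, with any generator, such that
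$$\lim_{n\to\infty}\pe\lt[f\lt(S_n^{\mu^{(n)}}\rt)\rt]=\mathbb{E}_G[f(\xi)]\quad\text{for all }f\in C_{b.Lip}(\br^d).$$
\end{example}

Suppose that there were. Under any sequence of finite mixtures of elements of $\cp$, the laws of $p\cdot S_n^{\mu^{(n)}}$ are then tight. Their limit points are dominated by the distribution of $p\cdot\xi$, so they are integrable and have mean zero. Write
$$p\cdot S_n^{\mu^{(n)}}=A_n+B_n,\qquad A_n=\frac1{\sqrt n}\sum_{i=1}^n(p\cdot X_i-h(p)),$$
and note that $B_n\geq0$. Under $\nu_0^{\otimes n}$, the variable $A_n$ has a centered normal limit. Every limit point of $B_n$ is therefore non-negative with mean zero, that is, $B_n\to0$ in probability.

Now let $Q_n=((1-n^{-1/2})\nu_0+n^{-1/2}\nu_1)^{\otimes n}$. Its density with respect to $\nu_0^{\otimes n}$ has second moment $(1+c/n)^n\leq e^c$, where $c=\int(d\nu_1/d\nu_0-1)^2d\nu_0$. So $B_n\to0$ in probability under $Q_n$ as well. But under $Q_n$ the variable $A_n$ has a normal limit with mean $p\cdot m_{\nu_1}-h(p)<0$. This is a contradiction.

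\section*{Appendix: Two estimates for admissible sequences}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

By (\ref{ui}), as $a\to\infty$,
$$\tau(a)^2:=\sup_{\nu\in\cp_0}\int_{\{|y-m_\nu|>a\}}|y-m_\nu|^2\,\nu(dy)\to0.$$

\begin{proof}[Proof of Proposition \ref{modulus}]
The drift part of $\hat Z$ is $\lambda\rho$-Lipschitz in time. Split $\tY_i$ into the conditionally centered version of $\tY_iI_{\{|\tY_i|\leq a\}}$ and a remainder. The remainders are martingale differences with second moments at most $\tau(a)^2$. By Doob's inequality they contribute at most $4\tau(a)$.

For the bounded part, divide the steps into at most $2/\delta$ blocks of length $\lceil n\delta\rceil\leq2n\delta$, the last one possibly shorter. By Burkholder's inequality, the largest displacement from the start of a block has fourth moment at most $ca^4\delta^2$, where $c$ depends only on $d$. A time interval of length $\delta$ lies within two consecutive blocks. So we may take
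$$w(\delta)=\inf_{a>0}\lt\{4\tau(a)+3(2ca^4\delta)^{1/4}\rt\},$$
which tends to $0$ with $\delta$.
\end{proof}

The second proof completes a martingale by a Gaussian term so that its total conditional covariance becomes constant. This device is classical in the martingale CLT; see, for example, Bolthausen \cite{Bo}. We use the completed sums as a buffer which passes from one sequence to the other, so that the differences telescope.

\begin{proof}[Proof of Proposition \ref{coupling}]
Let $\gamma=\cn(0,\Lambda I)$, and let $W_2$ be the quadratic Wasserstein distance. For an admissible sequence of length $r$, put
$$\Delta=\frac1{\sqrt r}\sum_{i=1}^r\tY_i,\qquad\bar m=\frac1r\sum_{i=1}^rm_i,\qquad\bar C=\frac1r\sum_{i=1}^rC_i\leq\Lambda I.$$

\emph{Step 1: completion.} Let $\zeta$ be an independent standard normal vector. Let $\alpha(r)$ be the supremum, over all admissible sequences of length $r$, of the $W_2$-distance between $\gamma$ and the law of
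$$U=\Delta+(\Lambda I-\bar C)^{1/2}\zeta.$$
We claim that $\alpha(r)\to0$. Write $\zeta$ as a sum of $r$ independent normal vectors with covariance $I/r$. Then $U$ is a sum of $2r$ martingale differences whose conditional covariances add up to exactly $\Lambda I$. The Lindeberg condition holds uniformly, because $\tau(a)\to0$. By the martingale CLT with constant limiting variance \cite[Corollary 3.1 and the remarks following it]{HH} and the Cram\'er--Wold device, $U$ converges in law to $\gamma$ along any choice of sequences with $r\to\infty$. Since $E|U|^2=d\Lambda$, the convergence also holds in $W_2$.

\emph{Step 2: imitation of the averages.} Let $(\bar m,\bar C)$ be a point of the convex hull of $\{(m_\nu,C_\nu):\nu\in\cp_0\}$. By Carath\'eodory's theorem, it is a convex combination
$$(\bar m,\bar C)=\sum_{s=1}^{d_0}a_s(m_{\pi_s},C_{\pi_s}),\qquad\pi_s\in\cp_0,$$
where $d_0$ depends only on $d$. By compactness, $a_s$ and $\pi_s$ can be chosen as Borel functions of $(\bar m,\bar C)$.

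Divide $[0,1)$ into consecutive half-open intervals $I_s$ of lengths $a_s$, and draw $\vartheta$ uniformly from $[0,1)$. For $1\leq i\leq r'$, put $\nu_i'=\pi_s$ if $(i-1+\vartheta)/r'\in I_s$. Given $\vartheta$, draw the $Y_i'$ independently with laws $\nu_i'$. The number of indices assigned to $I_s$ has mean $r'a_s$ and differs from $r'a_s$ by at most $1$. Hence, with primes denoting the quantities of the new sequence,
\begin{equation}\label{imit}
E[\bar m']=\bar m,\qquad|\bar m'-\bar m|\leq\frac{d_0\rho}{r'},\qquad\|\bar C'-\bar C\|\leq\frac{d_0\Lambda}{r'}.
\end{equation}
For non-negative matrices, $\|A^{1/2}-B^{1/2}\|\leq\|A-B\|^{1/2}$. So Step 1 shows that, for an independent standard normal vector $\zeta$, the law of
$$R=\Delta'+(\Lambda I-\bar C)^{1/2}\zeta$$
is within $W_2$-distance $\alpha(r')+\sqrt{dd_0\Lambda/r'}$ of $\gamma$.

\emph{Step 3: the coupling.} Choose $J$ with $2\sqrt{d\Lambda}+3\leq\ve\sqrt J$. Then choose $r_0$ such that, for all $r\geq r_0$,
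\begin{equation}\label{r0}
\alpha(r)+\sqrt{\frac{dd_0\Lambda}r}\leq\frac1J,\qquad\frac{d_0\rho}r\leq\frac\ve{\sqrt{Jr}}.
\end{equation}
Each of the two sequences is built in $J$ groups, of $r$ and $r'$ terms respectively. The subscript $j$ marks the quantities belonging to group $j$. Let $\mathcal{A}_j=\sigma(Y_1,\dots,Y_{jr})$. We start by drawing $R_0$ with law $\gamma$, and we maintain two properties after stage $j$:
\begin{itemize}
\item[(1)] $(Y_1,\dots,Y_{jr})$ has the law generated by the kernels;
\item[(2)] the conditional law of $R_j$ given $\mathcal{A}_j$ is within $W_2$-distance $1/J$ of $\gamma$.
\end{itemize}

At stage $j$, condition on $\mathcal{A}_{j-1}$. Let $Q$ be the product of the law of the next $r$ terms under the kernels and the law of a standard normal vector $\zeta_j$. By Step 1, the law under $Q$ of
$$U_j=\Delta_j+(\Lambda I-\bar C_j)^{1/2}\zeta_j$$
is within distance $1/J$ of $\gamma$. By (2) and the gluing lemma, there is a coupling of $Q$ with the conditional law of $R_{j-1}$ under which $\|U_j-R_{j-1}\|_2\leq2/J$. Using new randomness, we draw group $j$ of the first sequence, together with $\zeta_j$, from this coupling conditioned on the value of $R_{j-1}$. Given $\mathcal{A}_{j-1}$ alone, they have the law $Q$. Thus (1) is preserved, and $\zeta_j$ is independent of $\mathcal{A}_j$.

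Next we draw group $j$ of the second sequence by applying Step 2 to $(\bar m_j,\bar C_j)$, again with new randomness, and we set
$$R_j=\Delta_j'+(\Lambda I-\bar C_j)^{1/2}\zeta_j.$$
Given $\mathcal{A}_j$, this group is independent of $\zeta_j$. So (2) follows from Step 2 and (\ref{r0}). The second sequence is admissible if we let $\cg'_{i-1}$ be generated by everything drawn before $Y_i'$.

Optimal couplings can be chosen as measurable functions of their marginals \cite[Corollary 5.22]{V}, and disintegrations can be chosen measurably in a parameter. Hence the construction is well defined, and it is measurable in any parameter of the kernels.

\emph{Step 4: telescoping.} We have $\Delta_j-\Delta_j'=U_j-R_j$, and therefore
$$\sum_{j=1}^J(\Delta_j-\Delta_j')=R_0-R_J+\sum_{j=1}^J(U_j-R_{j-1}).$$
The $L^2$ norm of the right side is at most $\sqrt{d\Lambda}+(\sqrt{d\Lambda}+1)+2\leq\ve\sqrt J$. Dividing by $\sqrt J$ gives the first assertion in (\ref{cpl}). Since $\beta=J^{-1}\sum_j(\bar m_j-\bar m_j')$, the other two follow from (\ref{imit}) and (\ref{r0}).
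\end{proof}

\end{document}
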